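# Global Regret Guarantees for Part-wise Constructive Preference Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how good a large configuration can be made when the user only ever improves small parts of it. Dragone et al. (2018) bounded the average *conditional* regret of part-wise Coactive Learning by $O(1/\sqrt T)$ plus a residual term. We remove the residual and make the cumulative bound independent of $T$. Our main results then bound the regret of the *complete* configuration over product domains. For binary parts and pairwise features, feedback on one part at a time yields a local optimum whose regret is at most twice the weight of a maximum spanning forest of the interactions. This is optimal up to a constant on every graph. With $n$ parts, degree $d$ and unit interactions the regret is $O(n)$, whereas zero conditional regret allows $\Omega(nd)$. For parts with any fixed number of values we obtain expected regret $O(nd^{3/4}\log d)$. We also treat larger parts, and show that no such guarantee holds for general features of three parts.

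## Introduction

A constructive recommender assembles a product from components while learning what its user wants. Large products are hard to inspect, so Dragone et al. (2018) proposed to show one part at a time and ask for an improvement of that part. Their main theorem states that their algorithm, PCL, satisfies

$$\frac1T\sum_{t=1}^T \mathrm{CREG}_{p^t}(x^t)\le \frac{2DS\|w^*\|}{\alpha\sqrt T}+\frac1{\alpha T}\sum_{t=1}^T\zeta^t. \tag{1}$$

The conditional regret CREG is the utility obtainable by changing the displayed part alone. Here $D$ bounds the features, $S$ bounds their number per part, $w^*$ is the user's weight vector and $\alpha$ is her informativeness. The residual $\zeta^t$ accounts for shared features left out of the update.

This guarantee has two weaknesses. The average residual need not vanish. More importantly, even zero conditional regret certifies only a local optimum, which may be far from the best product. Dragone et al. point to the regret of complete configurations as a difficulty and do not bound it.

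Here we address both, using the same feedback model.

(i) In the full generality of (1), we bound the cumulative conditional regret by $2D\|w^*\|\sqrt{\min\{ST,m\}}/\alpha$, where $m$ is the number of features. This step is elementary.

(ii) When features are pairwise and no hard constraint links different parts, we show that part-wise feedback determines a configuration with small *global* regret. For binary parts the loss is governed by at most $n-1$ interactions, however many there are in total.

We first review earlier work. The Method section gives the algorithm and the Analysis section its guarantees and lower bounds. Two examples and concluding remarks follow. The longer proofs are in the Supplementary Material.

## Related Work

Coactive Learning is due to Shivaswamy and Joachims (2015). PCL and the variant of Goetschalckx, Fern, and Tadepalli (2014) aim at local optimality. Local elicitation of generalized additive independent (GAI) utilities (Braziunas and Boutilier 2005) puts the subutilities on a common scale through queries about complete outcomes. We quantify what is lost without such queries.

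The strongest bounds applicable to conditional regret come from online inverse linear optimization. On the unit ball, the $O(m\log T)$ regret of Gollapudi et al. (2021) has been improved to $O(m)$ (Cai et al. 2026) and to the optimal $O(\sqrt m)$ (Sakaue 2026; Gupta et al. 2026; Zhou 2026). Applied to parts, the algorithm of Gupta et al. gives cumulative conditional regret $O(D\|w^*\|\sqrt{Sm}/\alpha)$. It allows adversarial contexts, and we save a factor $\sqrt S$ because here the learner controls the context. These results compare only with the options currently offered, so they do not bound global regret under part-wise feedback.

Pearce and Tambe (2007) and Vinyals et al. (2011) bound the quality of an *arbitrary* local optimum. Our learner uses the feedback to choose among local optima. Kaznatcheev, Cohen, and Jeavons (2020) study objectives that have the same improving moves, with a view to normal forms and the length of local search.

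Morris and Ui (2004) and Alanqary et al. (2026) characterize games with equal best responses to all mixed beliefs. Our user responds only to pure contexts. Results on equilibrium selection (Hofbauer and Sorger 1999; Frankel, Morris, and Pauzner 2003) show that responses to beliefs can single out a potential maximizer. Our proof of Theorem 3 borrows this idea, together with the shift argument for spatially coupled systems (Yedla et al. 2012).

## Method

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\operatorname{osc}f=\max f-\min f$.

**Setting.** Configurations $x\in\mathcal X$ have features $\phi(x)\in[-D,D]^m$ and true utility $u^*(x)=\langle w^*,\phi(x)\rangle$. A *utility* is any function $\langle w,\phi(\cdot)\rangle$. The regret is $\mathrm{REG}(x)=\max u^*-u^*(x)$.

**Parts.** There are $n$ basic parts. A part $P$ is a set of basic parts, and $I_P$ is the set of features that depend on it. Displayed parts satisfy $|P|\le k$ and $|I_P|\le S$. PCL uses $k=1$. Define

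$$\mathrm{CREG}_P(x)=\max\{u^*(x')-u^*(x): x'\in\mathcal X \text{ agrees with } x \text{ outside } P\}.$$

In round $t$ the learner picks a pair $(P^t,x^t)$. The user returns a feasible $\hat x^t$ that agrees with $x^t$ outside $P^t$. As in (1), she is conditionally $\alpha$-informative:

$$u^*(\hat x^t)-u^*(x^t)\ge\alpha\,\mathrm{CREG}_{P^t}(x^t). \tag{2}$$

Also as in Dragone et al., she *accepts*, returning $x^t$ unchanged, exactly when $x^t$ is conditionally optimal on $P^t$.

**GAI utility decomposition.** For the global guarantees we assume $\mathcal X=\prod_p\mathcal X_p$ with $2\le|\mathcal X_p|\le q$. Hard constraints may therefore act within basic parts only. The *scope* of a feature is the set of basic parts it depends on. Grouping features by scope writes each utility as $u=\sum_e u_e$. For scopes with $|e|\ge2$, put

$$\kappa_e=\operatorname{osc}u^*_e,\qquad \kappa=\max_e\kappa_e.$$

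The learner does not know these numbers. Terms that depend on a single basic part are unrestricted.

The *interaction graph* joins basic parts that share a scope, and $d\ge1$ bounds its degrees. Features are *pairwise* if all scopes have size at most two. In that case $F^*$ denotes the maximum weight of a forest in this graph under the weights $\kappa_e$.

A *cycle* of length $\ell\ge2$ consists of distinct basic parts $p_1,\dots,p_\ell$ and distinct scopes $e_i\ni p_i,p_{i+1}$, with indices modulo $\ell$. Pairwise features never have a cycle of length two.

**The algorithm.** The learner maintains a recommendation $y$ and adopts the user's improvements to it. In a chosen set $\mathcal T$ of rounds it instead works through a *survey*. The survey has one question $(P,x)$ for each connected $P$ with $|P|\le k$ and each assignment to $P$ and its neighbors.

> **Algorithm 1.** Start from any feasible $y$. In round $t$:
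>
> 1. If $t\in\mathcal T$ and the survey is unfinished, ask its next question and record the reply. If this finishes the survey, set $y\leftarrow\mathrm{Decode}$.
> 2. Otherwise select $P^t$ by any rule, present $(P^t,y)$, and replace $y$ by the reply.

The survey has length $N\le nq^{d+1}$ for $k=1$, and $N\le nq^{O(kd)}$ in general, independently of $\alpha$. Conditional regret depends only on $P$ and its neighbors, and it adds over the connected components of $P$. The survey therefore determines which of all pairs $(P,x)$ with $|P|\le k$ are accepted.

**Decoding binary parts.** Find a utility $\tilde u$ under which every accepted question is conditionally optimal and every rejected question has $\tilde u(\hat x)\ge\tilde u(x)+1$. This is a linear program, satisfied by a large multiple of $u^*$. Return any maximizer of $\tilde u$.

**Decoding multi-valued parts.** Here features are pairwise and $k=1$. Call a value *live* if it is accepted in some context. Let $\mathcal C$ be the convex set of utilities under which all accepted questions are conditionally optimal and $\operatorname{osc}u_e\le1$ whenever $|e|=2$. Among distributions $\sigma$ on configurations of live values, choose one minimizing

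$$\sup_{u\in\mathcal C}\ \mathbb E_{x\sim\sigma}\,[\max u-u(x)]. \tag{3}$$

Draw $x\sim\sigma$. While some basic part of $x$ would be rejected, replace it by a value accepted in its context. This needs no further interaction, and it terminates because $u^*$ strictly increases.

The output of either decoder is accepted on every part of size at most $k$. It is thus an exact local optimum, and $y$ never changes again.

**Interacting through parts.** The user sees only a part and its neighbors. Unlike PCL, the learner may change several basic parts of the context between rounds. Decoding optimizes over complete configurations, and we do not claim that it is computationally efficient.

## Analysis

We start with the quantity bounded in (1).

**Theorem 1.** *If $N_T$ of the first $T$ rounds are survey rounds, then*

$$\sum_{t=1}^T\mathrm{CREG}_{P^t}(x^t)\le\frac{2D\|w^*\|}{\alpha}\sqrt{\min\{ST,m\}}+2D\sqrt S\,\|w^*\|\,N_T.$$

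*With $\mathcal T=\emptyset$, this holds for arbitrary features and hard constraints.*

*Proof.* A survey round contributes at most $2D\sqrt S\|w^*\|$, and rounds after decoding contribute nothing. Over the remaining rounds the left sides of (2) telescope to $u^*(y')-u^*(y^1)$, where $y^1$ is the initial configuration and $y'$ is the last reply in these rounds. The vectors $\phi(y')$ and $\phi(y^1)$ differ in at most $\min\{ST,m\}$ coordinates, each by at most $2D$. The Cauchy–Schwarz inequality concludes the proof. ∎

If $\mathcal T$ is the set of perfect squares, the average conditional regret is at most $4D\sqrt S\|w^*\|/(\alpha\sqrt T)$ for every $T$, and the survey still finishes. So the guarantees below are compatible with the rate in (1).

To bound global regret, we must compare two distant configurations using only local comparisons. Changing the basic parts in one fixed order fails, because the path may cross a valley of low utility. The next lemma lets *each scope use its own order*.

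Let $U$ be finite, and let $g(A)=\sum_e g_e(A\cap e)$ for $A\subseteq U$. Here $e$ ranges over an indexed family of subsets of $U$, and $g_e(\emptyset)=0$. Suppose each $e$ is partitioned into ordered *blocks*. For a block $C$ of $e$, let $B_C$ be the union of the earlier blocks of $e$. Define

$$\hat g(A)=\sum_e\ \sum_{C\text{ block of }e}\big[g_e(B_C\cup(A\cap C))-g_e(B_C)\big].$$

By telescoping, $\hat g(U)=g(U)$. The *block graph* is the bipartite graph joining each block to its elements, with blocks of different $e$ kept distinct.

**Lemma 1.** *If $g(A)\ge0$ for all $A$, the blocks can be chosen so that the block graph is a forest and $\hat g(A)\ge0$ for all $A$.*

*Proof.* Assign distinct powers of two $c_{e,p}$ to the pairs $(e,p)$ with $p\in e$. For $\theta\in[0,\infty)^U$, consider the following sum of shifted Lovász extensions (Lovász 1983):

$$\Psi(\theta)=\sum_e\int_0^\infty g_e(\{p\in e:\theta_p+c_{e,p}>s\})\,ds.$$

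Without the shifts this would equal $\int_0^\infty g(\{p:\theta_p>s\})\,ds\ge0$. The shifts alter the bounded integrands on a set of measure at most $\sum c_{e,p}$, so $\Psi$ is bounded below. Fixing the order of the numbers $\theta_p+c_{e,p}$ within each $e$ gives a closed polyhedron on which $\Psi$ is affine. Finitely many such polyhedra cover the domain, so $\Psi$ has a minimizer $\theta$.

Let the blocks of $e$ be the level sets of $p\mapsto\theta_p+c_{e,p}$, in decreasing order. Raise $\theta$ by a small $\varepsilon>0$ on $A$. For a block $C$ at level $z$, the set in the integrand changes from $B_C$ to $B_C\cup(A\cap C)$ for $s\in[z,z+\varepsilon)$. Nothing else changes. Hence

$$\varepsilon\,\hat g(A)=\Psi(\theta+\varepsilon\mathbf 1_A)-\Psi(\theta)\ge0.$$

A cycle in the block graph would give equations $\theta_{p_i}+c_{e_i,p_i}=\theta_{p_{i+1}}+c_{e_i,p_{i+1}}$. Each pair $(e,p)$ corresponds to exactly one edge of the block graph. Adding the equations would therefore make a nonempty signed sum of distinct powers of two vanish, which is impossible. ∎

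We can now prove our main result.

**Theorem 2.** *Let the basic parts be binary, and let $x$ be the decoded configuration.*

*(a) For pairwise features on any interaction graph, with $k=1$,*
$$\mathrm{REG}(x)\le2F^*\le2\kappa(n-1).$$

*(b) For scopes of any size and any $k\ge1$, if there is no cycle of length at most $k+1$, then*
$$\mathrm{REG}(x)\le2\kappa n\min\{1,d/k\}.$$

*Proof.* The cycle condition of (b) also holds in (a). Let $x^*$ maximize $u^*$, and let $U$ be the set of basic parts where $x$ and $x^*$ differ. For $A\subseteq U$, let $x^A$ equal $x^*$ on $A$ and $x$ elsewhere. Restrict the scopes to $U$, keeping their labels, and put

$$g_e(A)=\tilde u_e(x)-\tilde u_e(x^A),\qquad h_e(A)=u^*_e(x)-u^*_e(x^A).$$

Since $x$ maximizes $\tilde u$, we have $g\ge0$. Take the blocks of Lemma 1, and define $\hat h$ with these same blocks. Then $\hat h(U)=-\mathrm{REG}(x)$. Replacing each block of the block graph by a path through its elements gives a forest $\mathcal F$ on $U$, contained in the interaction graph.

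*Step 1: $\hat h(Q)\ge0$ whenever $Q$ is connected in $\mathcal F$ and $|Q|\le k$.*

Let $\Theta$ be the incidence graph between $Q$ and the scopes that meet $Q$. It is connected, and by the cycle condition it is a tree. We need two consequences.

First, each nonempty $Q\cap e$ lies in one block of $e$. To see this, join distinct $p,p'\in Q\cap e$ by a path in the block graph whose basic parts lie in $Q$. Replacing blocks by their scopes gives a walk in $\Theta$ that repeats no edge. In a tree this walk must be $p,e,p'$, so $p$ and $p'$ share a block of $e$.

Second, a basic part outside $Q$ lies in at most one scope that meets $Q$. Otherwise it would close a cycle of length at most $k+1$ through $\Theta$.

For each $e$ meeting $Q$, let $B_e$ be the union of the blocks of $e$ before the one containing $Q\cap e$. Put $B=\bigcup_eB_e$. The two facts give $B\cap Q=\emptyset$ and $B\cap e=B_e$ for these scopes. Hence, for all $A\subseteq Q$,

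$$\hat g(A)=\tilde u(x^B)-\tilde u(x^{B\cup A}),\qquad \hat h(A)=u^*(x^B)-u^*(x^{B\cup A}).$$

Since basic parts are binary, the configurations $x^{B\cup A}$ are all the modifications of $x^B$ on $Q$. So $\hat g\ge0$ says that $x^B$ is conditionally optimal on $Q$ under $\tilde u$. Every rejected pair has a strict improvement under $\tilde u$. The user therefore accepts $(Q,x^B)$, which gives $\hat h(Q)\ge0$.

*Step 2: the cost of cutting an edge.*

The function $\hat h$ adds over the trees of $\mathcal F$. Take a subtree with vertex set $A$, and delete an edge coming from a block $C$ of a scope $e$. This splits $A$ into $A_1$ and $A_2$. No block other than $C$ meets both, since $\mathcal F$ is a forest. Writing $C_i=A_i\cap C$, we get

$$\begin{aligned}\hat h(A)-\hat h(A_1)-\hat h(A_2)&=h_e(B_C\cup C_1\cup C_2)-h_e(B_C\cup C_1)\\&\quad-h_e(B_C\cup C_2)+h_e(B_C)\ \ge\ -2\kappa_e.\end{aligned}$$

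If cuts leave only components of size at most $k$, Step 1 thus yields

$$\mathrm{REG}(x)=-\hat h(U)\le2\sum_{\text{cuts}}\kappa_e.$$

*Step 3: choosing the cuts.*

Cutting every edge proves (a), and the bound $2\kappa n$ in (b). For the other bound, root each tree. While a tree has more than $k$ vertices, pick a deepest vertex whose subtree has at least $k/d$ vertices. It has at most $d$ child subtrees, each with fewer than $k/d$ vertices, so its own subtree has at most $k$ vertices. Cut this subtree off. Each cut sets aside at least $k/d$ vertices, so there are at most $nd/k$ cuts. ∎

With more than two values, the user may move to a value found in neither $x$ nor $x^*$, and Step 1 fails. A different argument gives a weaker bound.

**Theorem 3.** *Let the features be pairwise, let $k=1$, and put $\gamma=\min\{q/d,\sqrt{(\ln q)/d}\}$. The multi-valued decoder returns a local optimum $x$ with*

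$$\mathbb E\,\mathrm{REG}(x)\le48\,\kappa nd\,\gamma^{1/4}\log_2(2d).$$

The proof is in the Supplementary Material. It first shows that any two utilities in $\mathcal C$ have nearly the same best responses to mixed contexts. It then deduces that they share a near-optimal configuration, and extends this to all of $\mathcal C$.

For fixed $q$ the bound is $O(\kappa nd^{3/4}\log d)$, and it is $o(\kappa nd)$ whenever $\log q=o(d/\log^8d)$. Its constant is large, so the gain is asymptotic.

We now turn to lower bounds. Two users are *indistinguishable* if they reply identically to every pair $(P,x)$ with $|P|\le k$. They have *gap* $r$ if the mean of their two regrets is at least $r$ at every configuration. In that case any learner, at any time, has expected regret at least $r$ for one of them.

**Proposition 1.** *The following hold with $\alpha=1$. In (b)–(e) the basic parts are binary.*

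*(a) Let $m=nS$ and let basic parts be visited cyclically. For every $T$ and every learner, some instance with $w^*\neq0$ forces expected cumulative conditional regret at least $D\|w^*\|\sqrt{\min\{ST,m\}}$.*

*(b) Take any graph with edge weights $c_e\ge0$ and maximum forest weight $F$. For $k=1$ there are indistinguishable pairwise users with $\kappa_e\le c_e$ and gap $F/8$.*

*(c) On any graph with a Hamiltonian path, and for any $k<n$, there are indistinguishable pairwise users with $\kappa\le2$ and gap $n/(8k)$.*

*(d) For even $n\ge4$ and $k=1$, there are indistinguishable users with scopes of size at most three, $\kappa\le5$, and gap $n^2/8$.*

*(e) Let $n=d+1\ge3$ and $k=1$. For every learner there is a pairwise user with $\kappa=2$ such that, with probability at least $1/2$, $\mathrm{REG}(x^t)\ge n^2/4$ for all $t\le e^{d/128}/4$.*

In summary, Theorem 1 without a survey is optimal within a factor of two at $\alpha=1$. Theorem 2(a) is optimal within a factor of 16 on every weighted graph. Theorem 2(b) has the optimal dependence on $k$ at fixed degree, and its cycle condition cannot simply be dropped. Finally, a number of questions exponential in $d$ is unavoidable.

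## Examples

We report no experiments. The two instances below show where the earlier guarantees fall short.

**A persistent residual.** Take basic parts $a\in\{-1,0,1\}$ and $b\in\{1,2\}$, in this order. Let the features be $(a,b,(1-a^2)b)$ and let $w^*=(0,0,1)$. PCL assigns the shared feature to $b$, so it infers $a$ by maximizing $w_1a$. With ties broken toward $a=1$, it never presents $a=0$. Every round on $a$ then has conditional regret at least one. Algorithm 1 has bounded cumulative conditional regret on this instance.

**A poor local optimum.** On a $d$-regular graph with $d\ge3$ and $x_p\in\{0,1\}$, let

$$u^*(x)=\sum_{\{p,p'\}\text{ edge}}x_px_{p'}-\sum_px_p.$$

The zero configuration is accepted on every part that induces a forest. Presenting it forever on such parts gives zero conditional regret, yet its regret is $n(d/2-1)$. Theorem 2 guarantees regret below $2n$ with $k=1$. If the girth exceeds $k+1$, it guarantees at most $2nd/k$.

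## Conclusion

Part-wise improvements carry enough information for global guarantees. For binary parts with pairwise features, the worst-case loss from never showing a complete configuration is the weight of a maximum spanning forest, up to a constant.

Several questions remain open. We do not know the optimal dependence on $d$ for multi-valued parts. We also do not know whether the regret per basic part vanishes as $k$ grows on every bounded-degree structure. Our global bounds do not cover noisy acceptance or hard constraints across parts.

## Supplementary Material

### Proof of Theorem 3

We use the following standard consequence of Hoeffding's lemma. Suppose each of $Y_1,\dots,Y_K$ is a sum of independent centered variables with ranges of lengths at most $r_1,r_2,\dots$. Then

$$\mathbb E\max_iY_i\le\sqrt{\tfrac12\textstyle\sum_jr_j^2\,\ln K}. \tag{4}$$

**Preliminaries.** Put $W=nd$. Replacing the basic parts one at a time by accepted values decreases no $u\in\mathcal C$. We may therefore restrict all domains to live values without changing $\max u$.

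A live value of $p$ is optimal in some context, and the pairwise terms at $p$ vary by at most $d$ in total. On live values we thus have $\operatorname{osc}u_{\{p\}}\le d$, and so $\operatorname{osc}u\le2W$.

We show that the minimum of (3) is at most $48W\gamma^{1/4}\log_2(2d)$. This suffices, because $u^*/\kappa'\in\mathcal C$ for every $\kappa'>\kappa$, and the last stage of decoding only increases $u^*$. The claim is trivial if $\gamma>1$, so assume $\gamma\le1$.

Extend utilities to product distributions by expectation. For a product distribution $\pi$, a value $a$ of $p$, and a configuration $s$, define

$$u^p(a,\pi)=u_{\{p\}}(a)+\sum_{p'\sim p}\mathbb E_{b\sim\pi_{p'}}u_{\{p,p'\}}(a,b),$$

$$V_p^u(\pi)=\max_au^p(a,\pi),\qquad G^u(s,\pi)=\sum_p\big[V_p^u(\pi)-u^p(s_p,\pi)\big]\ge0.$$

Let $\delta_a$ be the point mass at $a$. Suppose product distributions $\mu,\mu'$ satisfy $\mu'_p-\mu_p=(\delta_{a_p}-\delta_{b_p})/M$ for every $p$. Expanding the at most $W/2$ bilinear terms gives, for $u\in\mathcal C$,

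$$\Big|u(\mu')-u(\mu)-\frac1M\sum_p\big[u^p(a_p,\mu)-u^p(b_p,\mu)\big]\Big|\le\frac W{M^2}. \tag{5}$$

The error is zero if only one marginal changes.

**Step 1: mixed contexts.** Let $u,u'\in\mathcal C$ and $v=u+u'$. We claim that for all $s$ and $\pi$,

$$G^u(s,\pi)\le G^v(s,\pi)+2\gamma W. \tag{6}$$

Fix $p$, and let $Z$ be any random assignment to its neighbors with the marginals of $\pi$. In a pure context, an accepted value is optimal for both $u$ and $u'$. By convexity,

$$V_p^u(\pi)+V_p^{u'}(\pi)\le\mathbb E\big[V_p^u(Z)+V_p^{u'}(Z)\big]=\mathbb E\,V_p^v(Z).$$

If the coordinates of $Z$ are independent, (4) bounds the right side by $V_p^v(\pi)+\sqrt{2d\ln q}$.

Alternatively, round as in the Shapley–Folkman lemma. Consider the polytope of neighbor marginals $\pi'$ with $v^p(a,\pi')=v^p(a,\pi)$ for all $a$. It has one normalization equation per neighbor and at most $q$ other equations. At each vertex, therefore, all but at most $q$ marginals are point masses. Draw a random vertex with mean $\pi$, and then draw $Z$ from it. This gives $V_p^v(Z)\le V_p^v(\pi)+2q$.

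The better choice gives $V_p^u(\pi)+V_p^{u'}(\pi)\le V_p^v(\pi)+2\gamma d$. Summing over $p$ and using $G^{u'}\ge0$ proves (6).

**Step 2: two utilities.** Let $x$ maximize $v$ and let $y$ maximize $u$. We claim that

$$u(y)-u(x)\le\eta:=24W\gamma^{1/4}. \tag{7}$$

Put $j=\lceil\gamma^{-1/4}\rceil$ and $M=j^2$. For $L\ge0$, consider sequences of configurations $(s^t)_{t\in\mathbb Z}$ with $s^t=y$ for $t\le0$ and $s^t=x$ for $t>L$. Define product distributions by

$$\mu_p^\tau=\frac1M\sum_{t=\tau}^{\tau+M-1}\delta_{s_p^t},\qquad \pi_p^t=\frac1M\sum_{\tau=t-M+1}^{t}\mu_p^\tau.$$

Let $A_L$ be the minimum, over these sequences, of the cost

$$\sum_{\tau\ge2-M}\big[v(x)-v(\mu^\tau)\big].$$

Every term is nonnegative, and those with $\tau>L$ vanish. Moreover $4MW\ge A_0\ge A_1\ge\dots\ge0$. Hence some $L<j^3$ satisfies $A_L-A_{L+1}\le4W/j$. Fix this $L$ and a minimizing sequence.

For $1\le t\le L$, changing the single value $s_p^t$ to $a$ lowers the cost by exactly $v^p(a,\pi^t)-v^p(s_p^t,\pi^t)$. Minimality gives

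$$G^v(s^t,\pi^t)=0\qquad(1\le t\le L). \tag{8}$$

Next replace all values of $s^{L+1}$ by best responses to $\pi^{L+1}$ under $v$. This affects $M$ terms of the cost. By (5), applied to both $u$ and $u'$, it lowers the cost by at least $G^v(s^{L+1},\pi^{L+1})-2W/M$. The new sequence is admissible for $L+1$, so

$$G^v(s^{L+1},\pi^{L+1})\le4W/j+2W/j^2. \tag{9}$$

Return to the minimizing sequence. We have $\mu^{1-M}=y$, $\mu^{L+1}=x$, and

$$\mu_p^\tau-\mu_p^{\tau-1}=\frac1M\big(\delta_{s_p^{\tau+M-1}}-\delta_{s_p^{\tau-1}}\big)=\frac1M\sum_{t=\tau}^{\tau+M-1}\big(\delta_{s_p^t}-\delta_{s_p^{t-1}}\big).$$

Apply (5) with $\mu=\mu^\tau$ and $\mu'=\mu^{\tau-1}$, and sum over $2-M\le\tau\le L+1$. Since $s^t=s^{t-1}$ unless $1\le t\le L+1$, we obtain

$$\begin{aligned}u(x)-u(y)&\ge\sum_{t=1}^{L+1}\sum_p\big[u^p(s_p^t,\pi^t)-u^p(s_p^{t-1},\pi^t)\big]-\frac{(L+M)W}{M^2}\\&\ge-\sum_{t=1}^{L+1}G^u(s^t,\pi^t)-W\Big(\frac1j+\frac1{j^2}\Big).\end{aligned}$$

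Now (6), (8) and (9) give $u(y)-u(x)\le W(2\gamma j^3+8/j)$. Since $\gamma^{-1/4}\le j\le2\gamma^{-1/4}$, this proves (7).

**Step 3: all utilities.** Write $\Phi(u)=\max u$. Applying (7) to both $u$ and $u'$ gives

$$\Phi\Big(\frac{u+u'}2\Big)\ge\frac{\Phi(u)+\Phi(u')}2-\eta. \tag{10}$$

We combine this with Maurey's sampling argument. Let $\nu$ be a finitely supported distribution on $\mathcal C$ with mean $\bar u$. Let $\hat u$ be the average of $2^r$ independent draws from $\nu$, where $r=\lceil2\log_2d\rceil$. Since $\mathcal C$ is convex, we can apply (10) along a binary tree of averages:

$$\mathbb E\,\Phi(\hat u)\ge\mathbb E_\nu\Phi(u)-r\eta.$$

In the other direction,

$$\mathbb E\,\Phi(\hat u)\le\Phi(\bar u)+\sum_e\mathbb E\max(\hat u_e-\bar u_e).$$

Subtracting from each $u_e$ its minimum leaves these expectations unchanged. Each term then has at most $q^2$ entries, lying in $[0,1]$ for a pair and in $[0,d]$ for a singleton. By (4), the sum is at most $2W\sqrt{\ln q}/d\le2W\gamma$. Consequently

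$$\min_x\mathbb E_\nu[\Phi(u)-u(x)]=\mathbb E_\nu\Phi(u)-\Phi(\bar u)\le(24r+2)W\gamma^{1/4}\le48W\gamma^{1/4}\log_2(2d).$$

There are finitely many configurations, and the regrets are bounded on $\mathcal C$. The minimax theorem therefore gives the same bound for the minimum of (3). ∎

### Proof of Proposition 1

Every user below accepts when the displayed part is conditionally optimal. Otherwise she returns the first best response in a fixed order. Users with the same sets of best responses are then indistinguishable.

**(a)** This is the usual random-sign construction. Give each basic part its own $S$ features, ranging freely over $\{-D,D\}^S$. Let $j=\min\{T,n\}$. Give the features of the first $j$ parts independent uniform weights $\pm1/\sqrt{Sj}$, and give all others weight zero, so that $\|w^*\|=1$. The signs of a part are independent of the history before its first visit. Each of these $j$ visits therefore costs $DS/\sqrt{Sj}$ in expectation, for a total of $D\sqrt{Sj}$.

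**(b)** Root the trees of a maximum forest, and split its edges by the parity of the parent's depth. Each class is a union of vertex-disjoint stars. The heavier class $H$ has weight $c(H)\ge F/2$. With values in $\{-1,1\}$, put

$$u^\pm(x)=\sum_{e=(p,\ell)\in H}\frac{c_e}2\Big(x_px_\ell\pm\frac12x_\ell\Big),$$

where $p$ is the center and $\ell$ the leaf. Under either sign, a leaf's best response copies its center. The utility differences at any other vertex do not involve the sign. So the users are indistinguishable. Both maxima equal $3c(H)/4$, while $u^++u^-\le c(H)$. The mean regret is thus at least $c(H)/4\ge F/8$.

**(c)** Number the vertices along the path and use values in $\{0,1\}$. With $J_i=1+(i\bmod2k)/(2k)\in[1,2)$, put

$$u^\pm(x)=-\sum_{i<n}J_i\,\mathbf 1[x_i\ne x_{i+1}]\pm\frac1{4k}\sum_ix_i.$$

A displayed part splits into intervals of at most $k$ vertices, which are optimized independently. Each interval has a fixed neighbor because $k<n$. On an interval the linear term varies by at most $1/4$.

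If the interval has one fixed neighbor, or two equal ones, the unique best response copies that value. If it has two different fixed neighbors, the number of disagreeing edges is odd. One such edge costs less than 2 and three cost at least 3, so a best response has exactly one.

Two candidate edges at distance $j\le k$ have weights differing by at least $j/(2k)$, while the corresponding linear terms differ by $j/(4k)$. Both users therefore choose the lightest edge, and they are indistinguishable. Their maxima are $n/(4k)$ and $0$, and $u^++u^-\le0$. This gives gap $n/(8k)$.

**(d)** Use values in $\{0,1\}$, set $z=\sum_px_p-n/2$, and put $u^\pm=z^2\pm z^3/n$. In the multilinear expansion, pairs have coefficient $2\pm(6/n-3)$ and triples have coefficient $\pm6/n$. Taking the monomials as features gives $\kappa\le5$.

On $|z|\le n/2$, the derivative $z(2\pm3z/n)$ has the sign of $z$. Changing one basic part moves $z$ between consecutive integers, so the two users rank every such change identically. Both maxima equal $3n^2/8$, while $u^++u^-\le n^2/2$. This gives gap $n^2/8$.

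**(e)** Use values in $\{-1,1\}$, draw $\sigma\in\{-1,1\}^n$ uniformly, and put

$$u^*(x)=\sum_{p<p'}\sigma_p\sigma_{p'}x_px_{p'}+\frac d8\sum_px_p=\frac{\langle\sigma,x\rangle^2-n}2+\frac d8\sum_px_p.$$

Fix the learner's randomness, and simulate it against a user who always sets the displayed part to $+1$. The simulated pairs $(p,x)$ do not depend on $\sigma$. For each of them, Hoeffding's inequality gives

$$\Pr\Big[\Big|\sum_{p'\ne p}\sigma_{p'}x_{p'}\Big|\ge d/8\Big]\le2e^{-d/128}.$$

With probability at least $1/2$, none of these events occurs for $t\le e^{d/128}/4$. In that case $+1$ is the unique best response throughout, so the real run coincides with the simulation.

Every configuration presented then has $|\langle\sigma,x\rangle|\le d/8+1\le n/2$, and hence utility at most $n^2/4-n/2$. One of $\pm\sigma$ has utility at least $n^2/2-n/2$, so the regret is at least $n^2/4$. Averaging over the learner's randomness yields a fixed $\sigma$ with the stated property. ∎
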